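# Simultaneous off-the-grid learning of mixtures without separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butucea, Delmas, Dutfoy and Hardy bounded the prediction error of the Group-Nonlinear-Lasso for $n$ signals built from $s$ common features of a continuous dictionary. Their theorem needs certificates, and hence well separated features. We prove an oracle inequality without this hypothesis, for an estimator that selects the number of features from the data. For Gaussian, Cauchy and Voigt peaks in a window of length $L$, the error has order $s(n+\log(e+L/s))$, whatever the positions, signs and amplitudes. This order is minimax. Nearly the same rate holds for algebraic dictionaries and for sufficiently smooth translation dictionaries in any dimension. A translation dictionary admits such a uniform bound for every $s$ if and only if it is infinitely differentiable. For a general dictionary, separation is replaced by the logarithm of a condition number, and this term is necessary. The results cover a continuum of signals. For Gaussian peaks we also give a convex estimator that needs no separation.

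*Keywords:* continuous dictionary; metric entropy; minimax rate; mixture model; multi-task learning; off-the-grid methods.

## 1. Introduction

The peaks of a spectrum often overlap. When many spectra are analysed together, a peak of one may also lie arbitrarily close to a peak of another. The positions of such peaks cannot be estimated accurately, and the usual theory of off-the-grid methods excludes them. We ask whether the signals themselves can still be reconstructed at the rate available for separated peaks.

### 1.1. Model and method

Let $H$ be a real separable Hilbert space, and let $\nu$ be a finite non-zero measure on a set $\mathcal Z$, with $L^2(\nu)$ separable. Put $\mathbb L=L^2(\nu,H)=L^2(\nu)\otimes H$. The dictionary is a family of unit vectors $\phi(\theta)\in H$ indexed by $\theta\in\Theta\subset\mathbb R^d$. For $\vartheta=(\theta_1,\dots,\theta_k)\in\Theta^k$ and $B\in L^2(\nu,\mathbb R^k)$, write $|\vartheta|=k$ and
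$$B\Phi(\vartheta)=\sum_{j=1}^kB_j\otimes\phi(\theta_j),\qquad \|B\|_{1,p}=\sum_{j=1}^k\|B_j\|_{L^p(\nu)},\quad p\in[1,2].$$
We call $B\Phi(\vartheta)$ a *$k$-mixture*. The observation is
$$Y=F^\star+W\quad\text{in }\mathbb L,$$
where $W$ is the noise. The case of main interest is an $s$-mixture $F^\star=B^\star\Phi(\vartheta^\star)$, with $s$, $B^\star$ and $\vartheta^\star$ unknown.

Let $\kappa\ge0$, and let $\mathrm{pen}$ be a function on $\bigcup_{k\ge1}\Theta^k$ with values in $[0,\infty]$, not identically infinite. Our estimator is $\hat F=\hat B\Phi(\hat\vartheta)$, where $(\hat B,\hat\vartheta)$ minimizes
$$\|Y-B\Phi(\vartheta)\|^2+2\kappa\,\nu(\mathcal Z)\|B\|_{1,p}+\mathrm{pen}(\vartheta)\tag{1}$$
up to an additive error $v$, the noise level of Assumption 2.1. A measurable choice exists by separability. If $\mathrm{pen}$ is constant on $\Theta^K$ and infinite elsewhere, (1) is the Group-Nonlinear-Lasso criterion of [6].

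### 1.2. Previous work

Theorem 3.1 of Butucea, Delmas, Dutfoy and Hardy [6] concerns $d=1$. Its hypotheses (i)–(iii) require a non-degenerate $\mathcal C^3$ dictionary whose kernel is close to a regular limit kernel. Hypothesis (iv) requires that the entries of $\vartheta^\star$ be pairwise separated by a constant and admit two families of certificates. The conclusion is
$$\nu(\mathcal Z)^{-1}\|\hat F-F^\star\|^2\le \mathcal C_0\,s\,\nu(\mathcal Z)^{2/p}\kappa^2,\tag{2}$$
on the event that three suprema of the noise are at most a constant times $\kappa\nu(\mathcal Z)$. Take $p=2$, the counting measure on $n$ signals, independent Gaussian noises of level $v$, and a parameter interval of Riemannian length $L\ge1$. With probability $1-e^{-x}$, Corollary 3.4 of [6] then gives
$$\|\hat F-F^\star\|^2\lesssim v\,s\,\big(n+\log(eL)+x\big).\tag{3}$$
Explicit bounds for infinitely many signals are left open there. Separation is also assumed in [23] and [21], on which [6] builds. The later paper [7] reduces the required separation for translated features to the order of their width.

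Some separation-free results are known in other settings. For a finite dictionary, penalizing the number of features removes all coherence conditions; see [18], and [22] for group sparsity. For a single sum of $s$ exponentials observed at $T$ equispaced times, Ostrovskii [20] obtains the order $(s\log(eT)+x)\log^2(es)\log(eT/s)$. Gassiat and van Handel [12] bound the local entropy of positive location mixtures, with constants that depend on the true mixture.

The argument for finite dictionaries does not carry over by discretization. The mesh must shrink as the amplitudes grow, because close features with large opposite coefficients nearly cancel. We shall see that this obstruction can make the minimax risk infinite.

### 1.3. Contributions

Theorem 3.1 is an oracle inequality that uses no separation, certificate or limit kernel. It allows a continuum of signals, dependent sub-Gaussian noises and multidimensional parameters.

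- For algebraic and smooth translation dictionaries, the bound is uniform over all $s$-mixtures. For a log-concave spectral density it is minimax for all $s$, $n$ and $L$.
- For every dictionary allowed in [6], the bound depends on $\vartheta^\star$ only through $s$ and the logarithm of a condition number. Under hypothesis (iv) it gives (3), with $sx$ replaced by $x$.

Theorem 3.5 shows that smoothness in the first statement and the logarithm in the second are both needed. For Gaussian peaks, Theorem 3.6 proves (2) with $p=2$ and $\mathcal C_0=8$ for a convex estimator, with arbitrary noise and without hypothesis (iv).

The criterion (1) is not convex, and we claim no polynomial-time algorithm for it. As in [6], the tuning uses the noise level.

### 1.4. Fixed tuning vs. data-driven tuning

Hypothesis (iv) cannot be deleted from [6, Theorem 3.1] while the estimator is left unchanged.

**Proposition 1.1.** *Take one signal, $W=0$, and the normalized translates of $e^{-t^2/2}$ in $L^2(\mathbb R)$, with $\Theta=[0,1]$. For any fixed $\kappa>0$ and $K\ge2$, the error of the Group-Nonlinear-Lasso is unbounded over the $2$-mixtures.*

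*Proof.* Let $F^\star=a^2(\phi(1/a)-\phi(0))$ with $a\to\infty$, and suppose that $\|\hat F-F^\star\|$ stays bounded. Then $\hat F/a\to\phi'(0)$ in $H$. Optimality with respect to rescaling $\hat B$ gives
$$\kappa\|\hat B\|_{\ell_1}=\langle F^\star-\hat F,\hat F\rangle=O(a).$$
So the Fourier transform of $\hat F/a$ is bounded in modulus by a fixed multiple of that of $\phi(0)$. For the limit $\phi'(0)$, the ratio of these moduli at frequency $\xi$ is $|\xi|$. This is a contradiction. ∎

### 1.5. Organization of the paper and notation

Section 2 describes the noise and the dictionaries, and Section 3 states the results. Section 4 establishes the entropy bounds that replace certificates. Section 5 proves Theorem 3.1, and Section 6 proves the other two theorems.

The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive constants, which are absolute unless stated otherwise. For operators, $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_*$ are the operator, Hilbert–Schmidt and nuclear norms. An operator $A$ on $H$ acts on $\mathbb L$ as $I\otimes A$.

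## 2. Assumptions on the model

### 2.1. The noise

Let $(e_i)$ be an orthonormal basis of $L^2(\nu)$.

**Assumption 2.1** (Sub-Gaussian noise). *There are real numbers $v>0$, $n\ge1$ and a non-negative self-adjoint operator $\Gamma$ on $\mathbb L$ such that, for all $F\in\mathbb L$ and $f\in H$,*
$$\mathbb E\,e^{\langle W,F\rangle}\le e^{\langle F,\Gamma F\rangle/2},\qquad\|\Gamma\|\le v,\qquad\sum_i\langle e_i\otimes f,\Gamma(e_i\otimes f)\rangle\le nv\|f\|^2 .$$

Thus $n$ is an effective number of signals. The noise of [6, Assumption 3.1], with $\nu=\sum_za_z\delta_z$, satisfies this with $v=\sigma^2\Delta_T\max_z a_z$ and $n=\nu(\mathcal Z)/\max_z a_z$. For a continuum of signals, take a centered Gaussian noise with covariance at most $\Sigma\otimes I$, where $\Sigma$ is a trace class operator on $L^2(\nu)$. Then $v=\|\Sigma\|$ and $n=\operatorname{tr}\Sigma/\|\Sigma\|$.

### 2.2. The features

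A *translation dictionary* is one for which
$$\langle\phi(\theta),\phi(\theta')\rangle=\int_{\mathbb R^d}e^{i\xi\cdot(\theta-\theta')}\rho(\xi)\,d\xi$$
with an even probability density $\rho$. The normalized translates of any non-zero function in $L^2(\mathbb R^d)$ are of this form. We then identify $\phi(\theta)$ isometrically with $\xi\mapsto e^{i\theta\cdot\xi}$ in $L^2(\rho;\mathbb C)$, regarded as a real Hilbert space. Distinct features are linearly independent.

We consider four classes. Each comes with a function $h(\vartheta)\in[1,\infty]$, in which $k=|\vartheta|$.

**(A) Regular dictionaries.** The set $\Theta$ is convex with diameter at most $L$. The map $\phi$ is $\mathcal C^1$, its differential satisfies $\|\phi'\|\le1$, and $\phi'$ is $\beta$-Lipschitz. Here $L,\beta\ge1$. Set
$$\gamma(\vartheta)=\inf\Big\{\Big\|\sum_j\big(a_j\phi(\theta_j)+\phi'(\theta_j)b_j\big)\Big\|:\ \sum_j(a_j^2+|b_j|^2)=1\Big\}\in[0,1],$$
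$$h(\vartheta)=dk\log\frac{ek\beta L}{\gamma(\vartheta)}.$$

**(B) Algebraic dictionaries.** Each $\phi(\theta)$ is a scalar multiple of $\psi(u(\theta))$, where $u:\Theta\to\mathbb R^d$ is any map and $\psi:\mathbb R^d\to H$ is a polynomial of degree at most $D$, with $D\ge1$. Set
$$h(\vartheta)=dk\log(ekD).$$

**(C) Translation dictionaries.** The diameter of $\Theta$ is at most $L$, with $L\ge1$. Set
$$\omega_k=\Big(\int(1+|\xi|)^{8k}\rho(\xi)\,d\xi\Big)^{1/(8k)},\qquad h(\vartheta)=k\log(ekL\omega_k).$$

**(D) Translation dictionaries with log-concave spectrum.** Here $d=1$, $\rho$ is log-concave, and $\Theta$ is a compact interval of Riemannian length $L=|\Theta|(\int\xi^2\rho)^{1/2}>0$. Set
$$h(\vartheta)=k\log(e+L/k).$$

**Example 2.2** (Discrete observations). Let $H=\mathbb R^T$. A Gaussian peak sampled at $t_i=t_0+i\tau$ is proportional to $(e^{-t_i^2/2}u^i)_i$ with $u=e^{\tau\theta}$. So (B) holds with $D=T$ and $\Theta=\mathbb R$. If its width is also unknown, it is proportional to $(u_1^iu_2^{i^2})_i$, and $D=2T^2$ works. A Cauchy peak of unknown position and width, sampled at arbitrary points, is proportional to $\big(\prod_{l\ne i}((t_l-u_1)^2+u_2^2)\big)_i$, and $D=2T$ works.

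**Example 2.3** (Continuous observations). Class (D) contains the Gaussian, Cauchy and Voigt peaks, for which $\rho\propto e^{-a\xi^2-b|\xi|}$. It also contains the decays $t\mapsto\exp(-e^\theta t)$ in $L^2(0,\infty)$, for which $\rho=1/\cosh(\pi\xi)$. In class (C), suppose that $\int e^{|\xi|^\alpha}\rho<\infty$ for some $\alpha>0$. Then $\omega_k=O(k^{1/\alpha})$, so $h$ has order $k\log(ekL)$.

## 3. Main results

### 3.1. General bound on the prediction error

**Theorem 3.1.** *Let Assumption 2.1 hold, and let the dictionary belong to one of the classes (A)–(D). There is a constant $\mathcal C$, absolute in cases (A), (B), (D) and depending only on $d$ and $\rho$ in case (C), with the following property. Suppose that*
$$\mathrm{pen}(\vartheta)\ge\mathcal C\,v\,\big(n|\vartheta|+h(\vartheta)\big)\quad\text{for all }\vartheta.\tag{4}$$
*Then for every $F^\star\in\mathbb L$, $\kappa\ge0$, $p\in[1,2]$ and $x>0$, with probability at least $1-e^{-x}$,*
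$$\|\hat F-F^\star\|^2\le\inf_{B,\vartheta}\Big\{3\|B\Phi(\vartheta)-F^\star\|^2+4\kappa\nu(\mathcal Z)\|B\|_{1,p}+2\,\mathrm{pen}(\vartheta)\Big\}+\mathcal Cv(1+x).$$

**Corollary 3.2.** *Take $\kappa=0$ and equality in (4). For every $s$-mixture $F^\star=B^\star\Phi(\vartheta^\star)$, with probability at least $1-e^{-x}$,*
$$\|\hat F-F^\star\|^2\le3\,\mathcal C\,v\,\big(sn+h(\vartheta^\star)+x\big).\tag{5}$$

In cases (B)–(D), the right-hand side depends on the mixture only through $s$. Consider, for instance, the sampled peaks of Example 2.2, with $s\le T$, the counting measure on $n$ signals and independent $\mathcal N(0,\sigma^2)$ errors. With probability at least $1-1/T$,
$$\frac1{nT}\|\hat F-F^\star\|^2\lesssim\frac{\sigma^2s}{T}\Big(1+\frac{\log T}n\Big).$$
This is the rate of [6, Remark 3.5], now for arbitrary positions and unknown widths.

The next statement compares (5) with (3) for all the dictionaries of [6].

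**Proposition 3.3.** *Under hypotheses (i)–(iii) of [6, Theorem 3.1], the dictionary parametrized by arc length belongs to class (A). If (iv) also holds, then $h(\vartheta^\star)\le Cs\log(eL)$, where $C$ depends only on the constants in those hypotheses.*

*Proof.* We use the notation of [6]. In arc length, $\|\phi'\|=1$ and $\|\phi''(\theta)\|^2=\mathcal K_T^{[2,2]}(\theta,\theta)\le2L_{2,2}$. This gives (A).

Let $q$ be conjugate to $p$. Given signs $\epsilon_j$, put $V_j=\epsilon_j\nu(\mathcal Z)^{-1/q}$. Assumptions 4.1 and 4.2 of [6] provide $P,Q\in\mathbb L$ of norm at most $C\sqrt s\,\nu(\mathcal Z)^{1/(2p)-1/(2q)}$ such that, in $L^q(\nu)$ and near each $\theta_j^\star$,
$$\langle\phi(\theta),P\rangle=V_j+O(|\theta-\theta_j^\star|^2),\qquad\langle\phi(\theta),Q\rangle=V_j(\theta-\theta_j^\star)+O(|\theta-\theta_j^\star|^2).$$
The vectors $\bar P=\nu(\mathcal Z)^{-1/p}\int P\,d\nu$ and $\bar Q=\nu(\mathcal Z)^{-1/p}\int Q\,d\nu$ have norm at most $C\sqrt s$. They satisfy the same expansions with $\epsilon_j$ in place of $V_j$.

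Let $f=\sum_j(a_j\phi(\theta_j^\star)+b_j\phi'(\theta_j^\star))$. Choose the signs of $a$ for $P$ and those of $b$ for $Q$. Then
$$\|a\|_{\ell_1}+\|b\|_{\ell_1}=\langle f,\bar P+\bar Q\rangle\le C\sqrt s\,\|f\|,$$
so $\gamma(\vartheta^\star)\ge c/\sqrt s$. Finally, separation gives $s\le CL$. ∎

In case (A), the bound (5) keeps the order $vsn$ whenever $n\ge d\log(es\beta L/\gamma(\vartheta^\star))$. The conditioning may therefore deteriorate exponentially with the number of signals at no cost in rate.

**Remark 3.4** (On the choice of $K$ and $\kappa$). In cases (B)–(D), $h$ depends only on $k$. A constant penalty on $\Theta^K$ then shows that the Group-Nonlinear-Lasso itself, for any $K\ge s$ and $\kappa>0$, has squared error at most
$$4\kappa\nu(\mathcal Z)\|B^\star\|_{1,p}+3\mathcal Cv(nK+h(K)+x).$$
Whenever its solutions exist, it also attains (5) after data-driven tuning. For each $K$, decrease $\kappa$ until the squared residual is within $v$ of its limit, which is the least squares infimum. Then select the $K$ that minimizes the squared residual plus the right-hand side of (4). The result is an estimator as in Corollary 3.2.

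### 3.2. Minimax rates for a finite number of signals

Let $\nu$ be the counting measure on $n$ points. For $\mathcal S\subset\mathbb L$, define
$$\mathcal R(\mathcal S)=\sup_W\ \inf_{\hat F}\ \sup_{F^\star\in\mathcal S}\mathbb E\|\hat F-F^\star\|^2 .$$
The first supremum is over the noise laws satisfying Assumption 2.1 with given $v$ and $n$, and the infimum is over all estimators. The lower bounds below use only independent Gaussian white noises on finite-dimensional subspaces of $H$, which are admissible in [6]. Let $\mathcal S_s$ be the set of all $s$-mixtures.

**Theorem 3.5.**

1. *In class (D), for all $s$, $n$ and $L$,*
$$\mathcal R(\mathcal S_s)\asymp v\,s\,\big(n+\log(e+L/s)\big).$$
2. *In class (C), suppose that $\Theta$ has non-empty interior. Then $\mathcal R(\mathcal S_s)$ is finite for every $s$ if and only if all moments of $\rho$ are finite, that is, if and only if $\phi$ is $\mathcal C^\infty$. More precisely, $\int|\xi|^{2m}\rho=\infty$ implies $\mathcal R(\mathcal S_{m+1})=\infty$.*
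3. *Let $\rho\propto(1+\xi^2)^{-4}$ and $\Theta=[0,1]$. Let $\mathcal S_{s,\gamma_0}$ consist of the mixtures with $|\vartheta|\le s$ and $\gamma(\vartheta)\ge\gamma_0$. There is $c>0$ such that, for $s\ge5$ and $0<\gamma_0\le cs^{-7}$,*
$$\mathcal R(\mathcal S_{s,\gamma_0})\asymp v\,s\,\big(n+\log(1/\gamma_0)\big).$$

The dictionary in part 3 consists of the translates of $(1+|t|)e^{-|t|}$. It satisfies hypotheses (i)–(iii) of [6], with its own kernel as the limit kernel. So under these hypotheses alone, no estimator can avoid the conditioning term of case (A).

### 3.3. A convex estimator for Gaussian peaks

Let $H=L^2(\mathbb R^d)$, $\Theta=\mathbb R^d$ and $\phi(\theta)(t)=\pi^{-d/4}e^{-|t-\theta|^2/2}$. For $f\in H$, let $Jf$ be the self-adjoint operator on $H$ with integral kernel
$$(t,t')\mapsto f\Big(\frac{t+t'}{\sqrt2}\Big)\,\phi(0)\Big(\frac{t-t'}{\sqrt2}\Big).$$
A rotation of the variables shows that $\|Jf\|_{\rm HS}=\|f\|$, and that $J\phi(\theta)$ is the rank-one projection onto $\phi(\theta/\sqrt2)$.

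The formula $\mathbf J(b\otimes f)u=b\otimes(Jf)u$ therefore defines an isometry $\mathbf J$ from $\mathbb L$ into the Hilbert–Schmidt operators from $H$ to $\mathbb L$. It maps a $k$-mixture to an operator of rank at most $k$ and nuclear norm at most $\|B\|_{1,2}$. We use this smaller norm as the penalty:
$$\tilde F=\operatorname*{argmin}_{F\in\mathbb L}\ \frac1{2\nu(\mathcal Z)}\|Y-F\|^2+\kappa\|\mathbf JF\|_* .$$
The objective is strongly convex and lower semicontinuous, so $\tilde F$ exists and is unique. The map $\mathbf J$ is a Gaussian analogue of the Hankel lifts used for exponential sums [8, 9]. A related low-rank operator is used in [11] to estimate the order of a Gaussian mixture density.

**Theorem 3.6.** *For any noise and any $F^\star\in\mathbb L$, on the event $\{\|\mathbf JW\|\le\kappa\nu(\mathcal Z)\}$,*
$$\|\tilde F-F^\star\|^2\le\inf_{B,\vartheta}\Big\{\|B\Phi(\vartheta)-F^\star\|^2+8\,|\vartheta|\,\nu(\mathcal Z)^2\kappa^2\Big\}.$$
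*Suppose that $W$ is centered Gaussian with covariance $\Sigma\otimes\Gamma_0$, where $\|\Sigma\|\le v$, $\operatorname{tr}\Sigma\le nv$, $\|\Gamma_0\|\le1$ and $\operatorname{tr}\Gamma_0\le T$. Then this event has probability at least $1-e^{-x}$ as soon as*
$$\nu(\mathcal Z)^2\kappa^2\ge2^{d+2}\,v\,\big(n/2+\log(1+T)+x\big).$$

## 4. Entropy of the spans of features

### 4.1. Cells and complexities

Let $E_\vartheta$ be the span of $\phi(\theta_1),\dots,\phi(\theta_k)$, and let $\Pi_\vartheta$ be the orthogonal projection onto it. We discretize these projections, so the amplitudes play no role. For a set $\mathcal P$ of orthogonal projections, let $N(\mathcal P,\varepsilon)$ be the largest size of a subset whose pairwise distances in operator norm exceed $\varepsilon$. We shall use the standard identity
$$\|\Pi_E-\Pi_{E'}\|=\sup\{\operatorname{dist}(f,E'):f\in E,\ \|f\|=1\},\tag{6}$$
valid for subspaces of equal finite dimension.

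**Definition 4.1.** A *cell* is a non-empty set $\mathsf C\subset\Theta^k$, together with a number $h_{\mathsf C}\ge1$ and a set $\mathcal P_{\mathsf C}$ of orthogonal projections of rank at most $2k$, such that:

- for all $\vartheta,\vartheta'\in\mathsf C$, the range of some $\Pi\in\mathcal P_{\mathsf C}$ contains $E_\vartheta+E_{\vartheta'}$;
- $\log N(\mathcal P_{\mathsf C},\varepsilon)\le h_{\mathsf C}\log(e/\varepsilon)$ for $0<\varepsilon\le1$.

A function $\bar h$ is a *complexity* if there is a countable family of cells with $\sum e^{-h_{\mathsf C}}\le1$ such that every $\vartheta$ with $\bar h(\vartheta)<\infty$ lies in a cell with $h_{\mathsf C}\le\bar h(\vartheta)$.

**Proposition 4.2.** *In each of the classes (A)–(D), $Ch$ is a complexity. The constant $C$ is absolute, except in case (C), where it depends on $d$ and $\rho$.*

In cases (B)–(D) we take one cell $\Theta^k$ for each $k$ with $h(k)<\infty$. Let $\mathcal P_m$ be the set of projections onto spans of $m$ linearly independent features, and put $\mathcal P_{\Theta^k}=\bigcup_{m\le2k}\mathcal P_m$. Since $h(k)\ge k$, it is enough in these cases to prove
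$$\log N(\mathcal P_m,\varepsilon)\le C\,h(k)\log(e/\varepsilon)\qquad(m\le2k,\ 0<\varepsilon\le1).\tag{7}$$

### 4.2. Regular dictionaries

Fix $k,l\ge1$, and put $\eta=2^{-l}$ and $\delta=\eta/(\beta\sqrt k)$. Partition $\Theta$ into at most $(CL/\delta)^d$ sets of diameter at most $\delta$. The cells are the non-empty intersections of $\{\eta<\gamma\le2\eta\}$ with products of $k$ such sets.

For $\vartheta,\vartheta'$ in one cell and unit vectors $u_1,\dots,u_k\in\mathbb R^d$, define $\Lambda:\mathbb R^{2k}\to H$ by
$$\Lambda(a,b)=\sum_j\big(a_j\phi(\theta_j)+b_jw_j\big),\qquad w_j=\int_0^1\phi'\big(\theta_j+t(\theta_j'-\theta_j)\big)u_j\,dt .$$
Let $\mathcal P_{\mathsf C}$ consist of the projections onto the ranges of these maps. If each $u_j$ is parallel to $\theta'_j-\theta_j$, the range contains $E_\vartheta+E_{\vartheta'}$.

We have $\|w_j-\phi'(\theta_j)u_j\|\le\beta\delta/2$. Hence the smallest singular value of $\Lambda$ is at least $\eta-\sqrt k\beta\delta/2=\eta/2$. Moving each of $\theta_j,\theta'_j,u_j$ by at most $\tau$ changes $\Lambda$ by at most $3\beta\sqrt k\,\tau$. By (6), it changes the projection by at most $6\beta\sqrt k\,\tau/\eta$. Therefore
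$$N(\mathcal P_{\mathsf C},\varepsilon)\le\big(CL\beta\sqrt k/(\eta\varepsilon)\big)^{3dk}.$$

We may thus take $h_{\mathsf C}=C'dk\log(ek\beta L2^l)$. There are at most $(CL\beta\sqrt k\,2^l)^{dk}$ cells for each pair $(k,l)$, so $\sum e^{-h_{\mathsf C}}\le1$ when $C'$ is large. Since $2^l\le2/\gamma(\vartheta)$ on the cell, Proposition 4.2 holds in case (A).

### 4.3. Algebraic dictionaries

Warren's theorem [24, Theorem 3] states that $r$ real polynomials of degree at most $\Delta$ in $l\le r$ variables take at most $(4e\Delta r/l)^l$ sign patterns in $\{-1,1\}^r$. We combine it with Dudley's method of random tests [10]. Related Euclidean covering bounds for polynomial images appear in [25].

**Lemma 4.3.** *Let $\psi$ be a polynomial of degree at most $D$ on $\mathbb R^d$, with values in a real Hilbert space. Let $\mathcal P^\psi_m$ be the set of projections onto spans of $m$ linearly independent values of $\psi$. Then, for $0<\varepsilon\le1$,*
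$$\log N(\mathcal P_m^\psi,\varepsilon)\le Cmd\log(emD/\varepsilon).$$

*Proof.* We work in the finite-dimensional span of the coefficients of $\psi$. Let $\Pi_1,\dots,\Pi_N\in\mathcal P_m^\psi$ be pairwise more than $\varepsilon$ apart. Put $l=md$ and $y=(\log N)/l$. We may assume $y\ge1$.

A *test* is a triple $(g,g',t)$ of independent variables, where $g,g'$ are standard Gaussian vectors and $t$ is uniform on $[-5\sqrt m,5\sqrt m]$. Put $X_a=\langle g,\Pi_ag'\rangle$.

For $a\ne b$ there is a unit vector $w$ with $\|(\Pi_a-\Pi_b)g'\|\ge\varepsilon|\langle w,g'\rangle|$. Conditioning on $g'$ gives
$$\mathbb P(|X_a-X_b|\ge\varepsilon/4)\ge\mathbb P(|\mathcal N(0,1)|\ge1/2)^2>1/3.$$
Also $\mathbb EX_a^2=m$, so $\mathbb P(|X_a|>5\sqrt m)\le1/25$. It follows that $t$ lies strictly between $X_a$ and $X_b$ with probability at least $\pi_0=\varepsilon/(160\sqrt m)$.

By a union bound, some realization of $r=\lceil2\pi_0^{-1}\log N\rceil$ independent tests separates every pair and has no equality $X_a=t$. Note that $l\le r\le3yl/\pi_0$.

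Let $\Psi$ be the matrix with columns $\psi(u_1),\dots,\psi(u_m)$, and let $G=\Psi^*\Psi$. When $\det G>0$, the projection onto its range is $\Pi=\Psi G^{-1}\Psi^*$. Then $\langle g,\Pi g'\rangle-t$ has the sign of
$$\langle\Psi^*g,\operatorname{adj}(G)\Psi^*g'\rangle-t\det G .$$
This is a polynomial of degree at most $2mD$ in $l$ variables. The $N$ projections give distinct sign patterns, so Warren's theorem yields $e^y\le24e\,mDy/\pi_0$. Since $y\le e^{y/2}$, we get $y\le2\log(24e\,mD/\pi_0)$. ∎

In case (B) we have $\mathcal P_m\subset\mathcal P_m^\psi$, and (7) follows.

### 4.4. Translation dictionaries

We approximate the dictionary by a polynomial one, with small *relative* error on every mixture. The tool is the Turán–Nazarov inequality [19]. It states that, for a sum $g$ of at most $m$ terms $c_je^{i\lambda_jt}$ with real $\lambda_j$, an interval $I$, and a set $\Omega\subset I$ of positive measure,
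$$\sup_I|g|\le(C|I|/|\Omega|)^{m-1}\sup_\Omega|g|.$$
We pass to dimension $d$ by restricting to rays, as Brudnyi and Ganzburg [4] did for polynomials.

**Lemma 4.4.** *There is $c_\rho\ge1$, depending only on $d$ and $\rho$, such that every $f(\xi)=\sum_{j\le m}b_je^{i\theta_j\cdot\xi}$ of unit norm in $L^2(\rho)$ satisfies*
$$|f(\xi)|\le\big(c_\rho(1+|\xi|)\big)^m\qquad(\xi\in\mathbb R^d).$$

*Proof.* Choose $a,r_0>0$ so that $\Omega_0=\{|\xi|\le r_0:\rho(\xi)\ge a\}$ has positive measure. By Markov's inequality, $\Omega=\{\xi\in\Omega_0:|f|^2\le2/(a|\Omega_0|)\}$ has measure at least $|\Omega_0|/2$.

Use polar coordinates centered at a given point $\xi$. The set $\Omega$ lies within distance $|\xi|+r_0$. The directions that meet it have surface measure at most $C_d(r_0/(|\xi|+r_0))^{d-1}$. Hence some ray from $\xi$ meets $\Omega$ in a set of length at least $c_d|\Omega_0|r_0^{1-d}$. Apply the Turán–Nazarov inequality on the initial segment of this ray of length $|\xi|+r_0$. ∎

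We now prove (7) in case (C). After a translation we may assume that $|\theta|\le L$ on $\Theta$. Put
$$\eta=\varepsilon/8,\qquad R=c_\rho\,\omega_k^2/\eta,\qquad D=\big\lceil3LR+2k\log_2(5c_\rho R)+\log_2(1/\eta)\big\rceil\le CkLR.$$
Define a polynomial in $\theta$, with values in $L^2(\rho;\mathbb C)$, by
$$\psi(\theta)(\xi)=\mathbf 1_{\{|\xi|\le R\}}\sum_{l=0}^D\frac{(i\theta\cdot\xi)^l}{l!}.$$
Let $f=\sum_{j\le m}b_j\phi(\theta_j)$ have unit norm, with $m\le2k$.

*Large frequencies.* Lemma 4.4 gives
$$\int_{|\xi|>R}|f|^2\rho\le c_\rho^{4k}R^{-4k}\omega_k^{8k}=\eta^{4k}\le\eta^2 .$$

*Small frequencies.* Fix a unit vector $u$, and let $g(z)=\sum_jb_je^{iz\theta_j\cdot u}$. The function $g(z)e^{iLz}(z+i)^{-m}$ is bounded and holomorphic in the upper half-plane. By Lemma 4.4, its modulus is at most $(\sqrt2c_\rho)^m$ on the real line, and hence on the half-plane. The lower half-plane is treated in the same way. Thus
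$$|g(z)|\le(5c_\rho R)^{2k}e^{2LR}\quad\text{for }|z|=2R.$$
By Cauchy's estimates, the Taylor polynomial of $g$ of degree $D$ has error at most $2^{-D}(5c_\rho R)^{2k}e^{2LR}\le\eta$ on $[0,R]$.

Together, the two bounds give $\|f-\sum_jb_j\psi(\theta_j)\|\le2\eta$. So $\psi$ preserves the linear independence of $m$ features. By (6), it moves the corresponding projection by at most $\varepsilon/4$. Therefore
$$N(\mathcal P_m,\varepsilon)\le N(\mathcal P_m^\psi,\varepsilon/2),$$
and Lemma 4.3 gives (7).

### 4.5. Log-concave spectra

Rescale $\xi$, and inversely $\theta$, so that $\sup\{\xi:\rho(\xi)\ge\rho(0)/e\}=1$. Log-concavity gives
$$e^{-1}\rho(0)\mathbf 1_{\{|\xi|<1\}}\le\rho(\xi)\le\rho(0)e^{1-|\xi|}.\tag{8}$$
Hence $\rho(0)\asymp1$ and $\int\xi^2\rho\asymp1$. We may take $\Theta=[0,\ell]$ with $\ell\asymp L$.

The next lemma shows that the span is a Lipschitz function of the *partial sums* of the ordered parameters. The constant depends neither on their number nor on their spacing.

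**Lemma 4.5.** *Let $\theta_1<\dots<\theta_m$ and $\theta'_1<\dots<\theta'_m$. Put $S_j=\theta_1+\dots+\theta_j$ and $S'_j=\theta'_1+\dots+\theta'_j$. Then*
$$\|\Pi_\vartheta-\Pi_{\vartheta'}\|\le15\max_j|S_j-S'_j|.$$

*Proof.* Let $\delta$ be the maximum. We may assume $\delta\le1/15$. Put
$$Q(\zeta)=\prod_{j=1}^m\frac{\zeta-\theta_j}{\zeta-\theta'_j}.$$

*Step 1: $Q$ is close to $1$ on the line $\operatorname{Im}\zeta=-1/2$.* With $S_0=0$, we have $\sum_j(t-\theta_j)_+=\max_{0\le j\le m}(jt-S_j)$. So the function
$$U(t)=\sum_j(t-\theta_j)_+-\sum_j(t-\theta'_j)_+$$
satisfies $|U|\le\delta$. Its derivative has compact support, and $U''=\sum_j(\delta_{\theta_j}-\delta_{\theta'_j})$. Take a continuous branch of $t\mapsto\log(\zeta-t)$ and integrate by parts twice. This gives
$$\Big|\sum_j\big(\log(\zeta-\theta_j)-\log(\zeta-\theta'_j)\big)\Big|=\Big|\int_{\mathbb R}\frac{U(t)}{(\zeta-t)^2}\,dt\Big|\le2\pi\delta .$$
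Thus $|Q-1|\le\eta:=e^{2\pi\delta}-1$ on that line.

*Step 2: passing from one span to the other.* Let $f=\sum_jb_je^{i\theta_j\xi}\in E_\vartheta$. Partial fractions give real numbers $b'_j$ such that
$$Q(\zeta)\sum_j\frac{b_j}{\zeta-\theta_j}=\sum_j\frac{b'_j}{\zeta-\theta'_j}.$$
Put $g=\sum_jb'_je^{i\theta'_j\xi}\in E_{\vartheta'}$.

For $\operatorname{Im}\zeta<0$, write $\mathcal Lf(\zeta)=\int_0^\infty e^{-i\zeta\xi}f(\xi)\,d\xi=-i\sum_jb_j/(\zeta-\theta_j)$. Then $\mathcal Lg=Q\,\mathcal Lf$. The rational function $Q-1$ vanishes at infinity and has simple real poles. So $Q-1=\mathcal L\chi$ for a bounded exponential sum $\chi$, and
$$(g-f)(\xi)=\int_0^\xi\chi(\xi-t)f(t)\,dt\qquad(\xi\ge0).$$
On $[0,X]$, this convolution involves only $f\mathbf 1_{[0,X]}$. Plancherel's theorem and Step 1 therefore give
$$\int_0^X|g-f|^2e^{-\xi}\,d\xi\le\eta^2\int_0^X|f|^2e^{-\xi}\,d\xi\qquad(0\le X\le\infty).\tag{9}$$

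*Step 3: changing the weight.* For $0\le\xi\le y$, log-concavity gives $\rho(y)\rho(0)\le\rho(\xi)\rho(y-\xi)$. By (8), $\rho(y)e^y\le e\,\rho(\xi)e^\xi$. So the non-increasing function $w(\xi)=\sup_{y\ge\xi}\rho(y)e^y$ satisfies
$$\rho(\xi)\le w(\xi)e^{-\xi}\le e\,\rho(\xi)\qquad(\xi\ge0).$$
Each set $\{w>t\}$ is an interval starting at $0$. Apply (9) to these intervals and integrate in $t$. We obtain
$$\int_0^\infty|g-f|^2\rho\le e\eta^2\int_0^\infty|f|^2\rho .$$
The coefficients are real, so both integrands are even. Hence $\|g-f\|\le\sqrt e\,\eta\|f\|\le15\delta\|f\|$, and (6) completes the proof. ∎

Consider $N$ elements of $\mathcal P_m$ that are pairwise more than $\varepsilon$ apart, and put $\delta=\varepsilon/15$. By Lemma 4.5, the cubes of side $\delta$ centered at their vectors $(S_1,\dots,S_m)$ are disjoint. With $z_0=0$, the map
$$(z_j)_{j\le m}\mapsto(z_j-z_{j-1}+2j\delta)_{j\le m}$$
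preserves volume. It sends these cubes into the set of non-decreasing sequences in $[0,\ell+3m\delta]$. Comparing volumes gives
$$N\le\frac{(\ell+3m\delta)^m}{m!\,\delta^m}\le\Big(3e+\frac{15e\,\ell}{m\varepsilon}\Big)^m .$$
Since $m\log(e+\ell/m)$ increases with $m$, (7) holds in case (D). This completes the proof of Proposition 4.2. ∎

## 5. Proof of Theorem 3.1

We follow the scheme of model selection by penalization [1, 2, 18], with chaining applied to projections.

**Step 1: a single operator.** If $A$ is an operator on $H$ of rank at most $r$, then
$$\mathbb P\big(\|AW\|^2>v\|A\|^2(2nr+4y)\big)\le e^{-y}\qquad(y>0).\tag{10}$$
To prove this we use the Gaussian linearization of [14]. Assume $\|A\|=1$. Let $\tilde A=P\otimes A$, where $P$ projects onto finitely many of the $e_i$, and put $M=\tilde A\Gamma\tilde A^*$. Assumption 2.1 gives $\|M\|\le v$ and $\operatorname{tr}M\le nvr$. For an independent standard Gaussian vector $g$ in the range of $\tilde A$,
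$$\mathbb E\,e^{\|\tilde AW\|^2/(4v)}=\mathbb E\,e^{\langle W,\tilde A^*g\rangle/\sqrt{2v}}\le\mathbb E\,e^{\langle g,Mg\rangle/(4v)}\le e^{\operatorname{tr}M/(2v)}\le e^{nr/2}.$$
Here we used $(1-u)^{-1/2}\le e^u$ on $[0,1/2]$. Letting $P$ increase to the identity and applying Markov's inequality proves (10).

**Step 2: a single cell.** Let $\mathsf C\subset\Theta^k$ be a cell from Proposition 4.2. For each $j\ge0$, choose a maximal $2^{-j}$-separated subset of $\mathcal P_{\mathsf C}$. It has at most $e^{(j+1)h_{\mathsf C}}$ elements. For $\Pi\in\mathcal P_{\mathsf C}$, let $\Pi_j$ be a nearest element of this subset, and put $\Pi_{-1}=0$. Then
$$\Pi=\sum_{j\ge0}(\Pi_j-\Pi_{j-1})$$
in operator norm. The $j$th term has rank at most $4k$ and norm at most $3\cdot2^{-j}$. It takes at most $e^{2(j+1)h_{\mathsf C}}$ values.

Apply (10) to each of these values, with $y$ replaced by $y+(j+1)(2h_{\mathsf C}+1)$, and sum over $j$. With probability at least $1-e^{-y}$,
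$$\sup_{\Pi\in\mathcal P_{\mathsf C}}\|\Pi W\|^2\le Cv(nk+h_{\mathsf C}+y).\tag{11}$$

**Step 3: all cells.** Fix a deterministic $F=B\Phi(\vartheta)$ that attains the infimum in the theorem up to $v$. For each cell, fix a mixture $F_{\mathsf C}$ with parameters in $\mathsf C$ whose distance to $F^\star$ is minimal up to $\sqrt v$. Assumption 2.1 gives
$$\mathbb P\big(\langle W,F_{\mathsf C}-F\rangle>\sqrt{2vy}\,\|F_{\mathsf C}-F\|\big)\le e^{-y}.$$
Use this bound and (11) with $y=h_{\mathsf C}+x+1$, and recall that $\sum e^{-h_{\mathsf C}}\le1$. With probability at least $1-e^{-x}$, every cell satisfies
$$\sup_{\Pi\in\mathcal P_{\mathsf C}}\|\Pi W\|\le a_{\mathsf C},\qquad\langle W,F_{\mathsf C}-F\rangle\le a_{\mathsf C}\|F_{\mathsf C}-F\|,\tag{12}$$
where $a_{\mathsf C}^2=C_1v(nk+h_{\mathsf C}+x)$ and $C_1$ is absolute.

**Step 4: conclusion.** Put $\hat r=\|\hat F-F^\star\|$ and $r=\|F-F^\star\|$. The definition of $\hat F$ gives
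$$\hat r^2\le r^2+2\langle W,\hat F-F\rangle+2\kappa\nu(\mathcal Z)\|B\|_{1,p}+\mathrm{pen}(\vartheta)-\mathrm{pen}(\hat\vartheta)+v.\tag{13}$$
Since $\mathrm{pen}(\hat\vartheta)$ is finite, $\hat\vartheta$ lies in a cell $\mathsf C$ with $h_{\mathsf C}\le Ch(\hat\vartheta)$. Some $\Pi\in\mathcal P_{\mathsf C}$ fixes $\hat F-F_{\mathsf C}$. Moreover $\|F_{\mathsf C}-F^\star\|\le\hat r+\sqrt v$. On the event (12), it follows that
$$
\begin{aligned}
2\langle W,\hat F-F\rangle&\le2a_{\mathsf C}\big(\|\hat F-F_{\mathsf C}\|+\|F_{\mathsf C}-F\|\big)\\
&\le2a_{\mathsf C}(3\hat r+r+2\sqrt v)\\
&\le\tfrac12\hat r^2+\tfrac12r^2+22a_{\mathsf C}^2+2v .
\end{aligned}
$$
If $\mathcal C$ is large enough, (4) implies $22a_{\mathsf C}^2\le\mathrm{pen}(\hat\vartheta)+22C_1vx$. Substituting in (13) yields
$$\hat r^2\le3r^2+4\kappa\nu(\mathcal Z)\|B\|_{1,p}+2\,\mathrm{pen}(\vartheta)+6v+44C_1vx .$$
The theorem follows from the choice of $F$. ∎

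## 6. Proofs of Theorems 3.5 and 3.6

### 6.1. Proof of Theorem 3.5

All the upper bounds follow by integrating (5) over $x$. In part 3 we use class (A), with $L=\beta=1$.

For the lower bounds, we give each signal an independent Gaussian white noise of variance $v$ on the span of the finitely many vectors under consideration. We use three standard facts.

**(F1)** If $\mathcal S$ contains a linear space of dimension $r$, then $\mathcal R(\mathcal S)\ge vr$.

**(F2)** Suppose that $\mathcal S$ contains all multiples of $M\ge2$ vectors whose pairwise distances lie in $[c_1,c_2]$. Then $\mathcal R(\mathcal S)\gtrsim v(c_1/c_2)^2\log M$. This is Fano's lemma in Birgé's form [3], applied after scaling the vectors by a small multiple of $\sqrt{v\log M}/c_2$.

**(F3)** Suppose that $\|\sum_{j\le N}b_jf_j\|\asymp\lambda|b|$ for some $\lambda>0$, that $N\ge4r$, and that $\mathcal S$ contains every combination of $r$ of the $f_j$. Then $\mathcal R(\mathcal S)\gtrsim vr\log(N/r)$. Indeed, by [18, Lemma 4.10], there are at least $\exp(0.233\,r\log(N/r))$ binary vectors of weight $r$ at mutual Hamming distances greater than $r/2$. Apply (F2) to the corresponding combinations.

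When we use (F2) and (F3), only the first signal is non-zero.

*Part 1.* Fixing $s$ distinct features gives $\mathcal R(\mathcal S_s)\ge vsn$ by (F1). Now use the normalization of Section 4.5, and take the $N=\lfloor\ell/2\pi\rfloor+1$ points $2\pi j$ of $[0,\ell]$. By (8), $\sum_{l\in\mathbb Z}\rho(\xi+l)\asymp1$. Hence
$$\Big\|\sum_jb_j\phi(2\pi j)\Big\|^2=\int_0^1\Big|\sum_jb_je^{2\pi ij\xi}\Big|^2\sum_{l\in\mathbb Z}\rho(\xi+l)\,d\xi\asymp|b|^2 .$$
If $N\ge4s$, (F3) gives the term $vs\log(e+L/s)$. Otherwise this term is at most $Cvsn$.

*Part 2.* Suppose that $\int|\xi|^{2m}\rho=\infty$. After relabelling the coordinates, $\int\xi_1^{2m}\rho=\infty$. For an interior point $\theta_0$ of $\Theta$ and small $t>0$, the function
$$f_t(\xi)=e^{i\theta_0\cdot\xi}(e^{it\xi_1}-1)^m$$
is a real combination of $m+1$ features. By Fatou's lemma, $\|f_t\|/t^m\to\infty$ as $t\to0$. On the other hand, $|f_t(\xi)|\le t^m|\xi|^m$.

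So the unit vectors $f_t/\|f_t\|$ tend to zero uniformly on bounded sets, and hence weakly. We can extract an infinite sequence of them with pairwise distances in $[1,2]$. By (F2), $\mathcal R(\mathcal S_{m+1})\gtrsim v\log M$ for every $M$.

*Part 3.* Let $0<t\le1$ and $\tau=2\pi/t$. We first bound $\gamma$ for distinct points of the grid $t\mathbb Z$. Write
$$f(\xi)=\sum_j(a_j+ib_j\xi)e^{ijt\xi}=P(\xi)+i\xi Q(\xi),$$
where $P$ and $Q$ have period $\tau$. Since $f(\xi+\tau)-f(\xi)=i\tau Q(\xi)$, we have
$$|P(\xi)|^2+|Q(\xi)|^2\lesssim|f(\xi)|^2+|f(\xi+\tau)|^2\qquad(0\le\xi\le\tau).$$
Integrate this, and use $\rho\gtrsim t^8$ on $[0,2\tau]$. We get $\|f\|^2\gtrsim t^7(|a|^2+|b|^2)$. Thus $\gamma\ge c_0t^{7/2}$ for every tuple of distinct grid points.

Choose $t$ so that $c_0t^{7/2}=\gamma_0$. If the constant $c$ in the statement is small, the grid has at least $s$ points in $[0,1]$. Then (F1) gives the term $vsn$.

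Next let $f_j(\xi)=e^{2ijt\xi}(e^{it\xi}-1)^4$. For $N\asymp1/t$ values of $j$, this is a combination of five grid features with parameters in $[0,1]$. The weight $|e^{it\xi}-1|^8\rho(\xi)$ is at most $C\min(t^8,|\xi|^{-8})$. It is at least a constant times $t^8$ on $[\pi/(2t),3\pi/(2t)]$. Its periodization with period $\pi/t$ therefore has order $t^8$, and
$$\Big\|\sum_jb_jf_j\Big\|^2\asymp t^7|b|^2 .$$
Put $r=\lfloor s/5\rfloor$. For small $c$, the condition $\gamma_0\le cs^{-7}$ gives $N/r\ge4\gamma_0^{-1/7}$. Now (F3) gives the term $vs\log(1/\gamma_0)$. ∎

### 6.2. Proof of Theorem 3.6

**The oracle inequality.** We use the low-rank argument of [15]. Put $\mu=\kappa\nu(\mathcal Z)$. Let $F$ be a $k$-mixture, and put $X=\mathbf JF$ and $\Delta=\mathbf J(\tilde F-F)$. On the event in the statement, $\langle W,\tilde F-F\rangle\le\mu\|\Delta\|_*$. Strong convexity of the objective then gives
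$$\|\tilde F-F^\star\|^2+\|\Delta\|_{\rm HS}^2\le\|F-F^\star\|^2+2\mu\big(\|\Delta\|_*+\|X\|_*-\|X+\Delta\|_*\big).$$
Let $P$ and $Q$ project onto the ranges of $X$ and $X^*$. Put $\Delta_2=(I-P)\Delta(I-Q)$ and $\Delta_1=\Delta-\Delta_2$. Then $\|X+\Delta_2\|_*=\|X\|_*+\|\Delta_2\|_*$, so the bracket is at most $2\|\Delta_1\|_*$.

The operator $\Delta_1$ has rank at most $2k$, and $\|\Delta_1\|_{\rm HS}\le\|\Delta\|_{\rm HS}$. The last term of the display is therefore at most
$$4\mu\sqrt{2k}\,\|\Delta\|_{\rm HS}\le\|\Delta\|_{\rm HS}^2+8k\mu^2 .$$
This proves the first assertion.

**The noise.** Let $(f_l)$ be any orthonormal basis of $H$, and let $u\in H$. Parseval's identity in the variable $(t+t')/\sqrt2$, for fixed $t$, gives
$$\sum_l\|(Jf_l)u\|^2=2^{d/2}\iint\Big|\phi(0)\Big(\frac{t-t'}{\sqrt2}\Big)\Big|^2u(t')^2\,dt'\,dt=2^d\|u\|^2.\tag{14}$$

Diagonalize $\Sigma$ and $\Gamma_0$, and write $W=\sum_{i,l}\sqrt{\alpha_i\beta_l}\,g_{il}\,e_i\otimes f_l$ with independent standard normal variables $g_{il}$. Assume first that this sum is finite. Put $A_l=\sqrt{\beta_l}\,Jf_l$. Then
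$$S:=(\mathbf JW)^*\mathbf JW=\sum_i\alpha_i\Big(\sum_lg_{il}A_l\Big)^2 .$$
By (14), $\|\sum_lA_l^2\|\le2^d$. Since $J$ is an isometry, $\operatorname{tr}\sum_lA_l^2\le T$.

We bound the moments of $S$ by the pairing method of [5, 13]. Wick's formula gives
$$\mathbb E\,S^r=\sum_\pi c_\pi A_\pi,$$
where $\pi$ runs over the pairings of $\{1,\dots,2r\}$. Here $A_\pi$ is the sum of $A_{l_1}\cdots A_{l_{2r}}$ over the indices that are constant on each pair. The coefficients $c_\pi$ are non-negative and depend only on the $\alpha_i$. The scalar case shows that $\sum_\pi c_\pi=\mathbb E(\sum_i\alpha_ig_i^2)^r$, with independent standard normal $g_i$.

Read the product defining $A_\pi$ from right to left. At the first member of a pair, apply $u\mapsto\sum_lA_lu\otimes\delta_l$, which stores the index in a new tensor factor. At the second member, apply the adjoint map, which removes that factor. This writes $A_\pi$ as a product of $2r$ operators, each of norm at most $2^{d/2}$. The two outermost operators have Hilbert–Schmidt norm at most $\sqrt T$. Hence $|\operatorname{tr}A_\pi|\le T2^{dr}$, and
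$$\mathbb E\|S\|^r\le\mathbb E\operatorname{tr}S^r\le T\,2^{dr}\,\mathbb E\Big(\sum_i\alpha_ig_i^2\Big)^r\qquad(r\ge1).$$
Summing the exponential series gives
$$\mathbb E\exp\Big(\frac{\|\mathbf JW\|^2}{2^{d+2}v}\Big)\le1+T\prod_i\Big(1-\frac{\alpha_i}{2v}\Big)^{-1/2}\le(1+T)e^{n/2}.$$
Fatou's lemma extends this bound to infinite sums. Markov's inequality completes the proof. ∎
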